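# The price of one prior for all noise covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior describes the signal, so it should not change with the noise. This paper determines what that requirement costs when a vector of length $N$ is observed in Gaussian noise whose known covariance ranges over a connected cone. Errors are measured in units of the noise, and a factor $1+\delta$ is allowed in both the risk and the noise covariance.

Every family of estimators is then matched, at all signals and covariances, by the posterior mean of one possibly improper prior, up to an additive term. In the worst case over convex parameter sets carrying the prior, this term is of order $\min(N,H)$, where $H$ is the metric entropy of the cone modulo scaling. The upper and lower bounds differ by constants and entropy radii that depend only on $\delta$. One variable noise level costs a constant independent of $N$. Two freely varying noise levels cost exactly $N$.

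## Keywords

Threshold, Bayes, complete class, heteroscedastic noise, metric entropy

## 1 Introduction

Threshold rules disagree on how to respond to noise. The universal threshold [5] is proportional to the standard deviation $\sigma$, whereas thresholds derived from a prior are often proportional to $\sigma^2$ [4]. Jansen [9] found both behaviors in the minimum risk soft threshold of a sparse vector, the first for light noise and the second for heavy noise. He also argued that a Bayesian model needs infinite prior variance to produce the linear rule throughout.

Behind this lies a general question: *which responses to the noise can a fixed Bayesian model reproduce?* Complete class theorems [2] say that nothing is lost by using generalized Bayes estimators, but they choose a new prior for every noise covariance. The question matters especially for wavelet coefficients, where each subband may have its own noise level, and for regression, where the covariance changes with the design.

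Priors with optimal rates are known for particular smoothness classes. Some are free of the noise level [6], others depend on it [15], and general sieve constructions appear in [8]. The closest result for arbitrary procedures is due to Ryabko [11]. On a finite alphabet, one prior matches the cumulative logarithmic loss of any predictor over the first $n$ steps, up to $O(\log n)$, for all $n$. Such a bound does not control the risk at an individual sample size. In the other direction, Ritov et al. [10] give examples in which priors that ignore the details of the experiment perform badly.

This paper answers the question for Gaussian noise. The overall noise level is almost free, even over an infinite range of scales. The cost comes from the number of distinguishable *shapes* of the covariance. When there are infinitely many shapes, no prior offers a better general guarantee than the flat one.

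## 2 Definitions

We observe
$$w=v+\omega,\qquad \omega\sim N(0,\Sigma),$$
where $v$ lies in a nonempty closed set $\Theta\subset\mathbb R^N$. The covariance $\Sigma$ is known. It belongs to a *cone* $\mathcal S$, that is, a nonempty set of positive definite matrices closed under positive scaling. We write $|x|$ for the Euclidean norm and $\|x\|_\Sigma^2=x^T\Sigma^{-1}x$. Matrix inequalities refer to the positive semidefinite order. Throughout, $0<\delta\le1$, and $c,C$ denote positive absolute constants.

A *rule* assigns an estimator $\hat v_\Sigma(w)$ to every $\Sigma\in\mathcal S$. Its risk is
$$R(v,\Sigma)=E\|\hat v_\Sigma-v\|_\Sigma^2 .$$
The raw data have risk $N$. In full rank regression, $\Sigma=\sigma^2(X^TX)^{-1}$ and $R$ is the prediction risk divided by $\sigma^2$. A *rule with $K$ candidates* assigns $K$ estimators to each $\Sigma$, and $R(v,\Sigma)$ is then the smallest of their risks.

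A rule may depend on $\Sigma$ in an arbitrary way. We therefore compare with
$$\bar R(v,\Sigma)=\sup\{R(v,\Sigma'):\ \Sigma'\in\mathcal S,\ \Sigma\le\Sigma'\le(1+\delta)\Sigma\}.$$

A *prior* is a nonzero Borel measure $\pi$ with $\int e^{-a|u|^2}\pi(du)<\infty$ for all $a>0$. The risk of its posterior mean is $r_\pi(v,\Sigma)$. The *price* $P_\delta(\mathcal S)$ is the infimum of all $\alpha$ with the following property: for every closed convex $\Theta$ and every rule, some prior on $\Theta$ satisfies
$$r_\pi(v,\Sigma)\le(1+\delta)\bar R(v,\Sigma)+\alpha\qquad\text{for all }v\in\Theta,\ \Sigma\in\mathcal S .$$

Hilbert's projective distance between $\Sigma$ and $\Sigma'$ is the logarithm of the ratio of the largest to the smallest eigenvalue of $\Sigma^{-1}\Sigma'$. It vanishes for proportional matrices. Let $D$ be the diameter of $\mathcal S$ in this distance. Let $H(\varepsilon)$ be the logarithm of the largest number of elements of $\mathcal S$ at mutual distances at least $\varepsilon$. This entropy is finite exactly when $D$ is finite.

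## 3 Main result

**Proposition 1** *For every connected cone $\mathcal S$,*
$$c\min\{N,H(2\delta)\}-1\ \le\ P_\delta(\mathcal S)\ \le\ \min\Big\{N,\ \frac C\delta\Big(H(c\delta^2)+\log\frac2\delta\Big)\Big\}.$$
*If $D=\infty$, then $P_\delta(\mathcal S)=N$, and this price is already incurred for $\Theta=\mathbb R^N$.*

The proof is completed in Section 4. This section proves the entropy upper bound, which needs neither convexity nor connectedness.

**Proposition 2** *Let $D<\infty$. For every closed $\Theta$ and every rule with $K$ candidates, there is a prior $\pi$ on $\Theta$ such that, for all $v\in\Theta$ and $\Sigma\in\mathcal S$,*
$$r_\pi(v,\Sigma)\le(1+\delta)\bar R(v,\Sigma)+\frac C\delta\Big(H(c\delta^2)+\log\frac{K(2+D)}{\delta}\Big).\tag{1}$$

We need four lemmas. The first bounds the risk by a difference of expected log-likelihoods. The next two construct discrete priors, one for each block of noise scales, for which this difference is small. The last joins them into one prior.

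Fix $v$ and write $y=u-v$. For a prior $\rho$, positive definite matrices $A,B$ and $\zeta\sim N(0,B)$, put
$$\Psi_\rho(A,B)=E\log\int\exp\big(\zeta^Ty-\tfrac12y^TAy\big)\,\rho(du).$$
Scalar arguments stand for multiples of the identity. Let $\langle\cdot\rangle$ denote the average under the probability measure proportional to the integrand. For $A=B=\Sigma^{-1}$, this measure is the posterior.

The logarithm and the moments $\langle|y|^p\rangle$ grow at most polynomially in $\zeta$, locally uniformly in $A$. We may therefore differentiate under the expectation, and Gaussian integration by parts gives
$$d\Psi_\rho=\tfrac12E\big[\langle y^T(dB-dA)y\rangle-\langle y\rangle^TdB\,\langle y\rangle\big].\tag{2}$$
Along $A=B=t\Sigma^{-1}$, this is the known relation between relative entropy and squared error [3, 12].

**Lemma 1**

*(a) If $A\ge A'$ and $A-B\ge A'-B'$, then $\Psi_\rho(A,B)\le\Psi_\rho(A',B')$.*

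*(b) For positive scalars with $a-a'\ge2b(b-b')$,*
$$\Psi_\rho(a',b'^2)-\Psi_\rho(a,b^2)\ge b(b-b')\,E|\langle y\rangle|^2,$$
*where the average is taken at $(a,b^2)$.*

*(c) Let $\frac12\le b\le1$ and $0<a\le\frac54-\frac12h^2$. If $\rho'$ arises from $\rho$ by moving mass over distances at most $h$, then*
$$\Psi_{\rho'}(a+h^2/2,\,b^2)\le\Psi_\rho(a,b^2)+4 .$$
*If instead $\rho'=e^{-G}\rho$, where $G$ is $h$-Lipschitz and $G(v)=0$, the same holds with $1$ in place of $4$.*

**Proof:** (a) The right side of (2) equals
$$\tfrac12E\big[\operatorname{tr}\big((dB-dA)\operatorname{Cov}(y)\big)-\langle y\rangle^TdA\,\langle y\rangle\big].$$
This is nonnegative along the segment from $(A,B)$ to $(A',B')$.

(b) Writing $\zeta=bz$ with $z$ standard normal shows that $\Psi_\rho(a,b^2)$ is convex in $(a,b)$. With $S=E\langle|y|^2\rangle$, its partial derivatives are $-S/2$ and $b(S-E|\langle y\rangle|^2)$. In the tangent plane inequality, $S$ has the coefficient $(a-a')/2-b(b-b')\ge0$ and may be dropped.

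(c) Let the mass at $u$ move to $u+x$, where $|x|\le h$. Interpolate with $y=u+tx-v$ and $a_t=a+th^2/2$ for $0\le t\le1$. After integration by parts, the derivative in $t$ is
$$E\big[(b^2-a_t)\langle y^Tx\rangle-b^2\langle y\rangle^T\langle x\rangle-\tfrac14h^2\langle|y|^2\rangle\big]\le E\big\langle2h|y|-\tfrac14h^2|y|^2\big\rangle\le4 .$$
The second claim follows from $|G(u)|\le h|y|\le\frac14h^2|y|^2+1$. □

Fix $0<h\le1/50$ and set
$$\varepsilon=h^2,\qquad\beta=1+8\varepsilon,\qquad s=1-2h-13\varepsilon,$$
$$n=\big\lceil\varepsilon^{-1}\big(D+2\log(4/h)\big)\big\rceil,\qquad\Lambda=e^{n\varepsilon/2}.$$
After a linear change of coordinates, $\mathcal S$ contains the identity $I$. Take a largest $\varepsilon$-separated subset of $\mathcal S$, and scale the inverses $J_m$ of its elements so that $I\le J_m\le e^DI$.

For $i\in\mathbb Z$, *block $i$* consists of the precision matrices $\bar J=e^{j\varepsilon}J_m$ with $j$ an integer and $in\le j<(i+1)n$. They satisfy
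$$\Lambda^{2i}I\le\bar J\le\Lambda^{2i+4}I.\tag{3}$$
For every $\Sigma\in\mathcal S$, some block contains a matrix $\bar J$ with
$$(1-2\varepsilon)\bar J\le\Sigma^{-1}\le\bar J.\tag{4}$$

A *task* consists of one such $\bar J$ and one of the candidates $\hat v$ for the covariance $(s\bar J)^{-1}$. Each block has $Q=nKe^{H(\varepsilon)}$ tasks.

For a given task, consider independent Gaussian observations $w',w''$ with mean $u$ and precisions $s\bar J$ and $(1-s)\bar J$. Denote their densities by $p'_u,p''_u$, and let $p_u=p'_up''_u$. We evaluate $\hat v$ at $w'$. Given a discrete measure $\mu_i$ for the block of the task, define the following functions of $(w',w'')$:
$$\tilde p_u=p_u\,e^{-9\varepsilon(u-\hat v)^T\bar J(u-\hat v)},\qquad q=p''_{\hat v}\sum_u\mu_i(u)p'_u,\qquad f=\sup_u\mu_i(u)\tilde p_u .$$
Thus $q$ predicts $w'$ by the mixture and $w''$ by the estimator. Its integral is the total mass $|\mu_i|$.

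The next lemma is a greedy covering argument, related to the one in [11]. Here the functions $q$ to be covered depend on the covering itself.

**Lemma 2** *There are a countable set $U\subset\Theta$ and measures $\mu_i$ on $U$, positive at every point, with $|\mu_i|\le2$ and $\frac12\le\mu_{i+1}/\mu_i\le2$, such that for every task, every $v\in\Theta$ and every $x=e^l$ with $l\in\mathbb Z$,*
$$\int\sqrt{q\tilde p_v}\;\mathbf 1\{x\tilde p_v>12f\}\le\sqrt{8Qx}.\tag{5}$$

**Proof:** Each task $\tau$ keeps a list of pairs $(v,x)$, initially empty. Let $f_\tau$ be the supremum of $x\tilde p_v$ over this list, and zero if the list is empty. Let $\nu_i$ put mass $x$ at $v$ for every pair listed in block $i$. With a unit point mass $\delta_{u_0}$ at some $u_0\in\Theta$, set
$$\mu_i=\delta_{u_0}+\tfrac13\sum_{i'}2^{-|i-i'|}\nu_{i'} .$$
The bounds on $\mu_{i+1}/\mu_i$ are immediate.

Visit each triple $(\tau,v,x)$, with $v$ in a countable dense subset of $\Theta$, infinitely often. At a visit, append $(v,x)$ to the list of $\tau$ if the current functions satisfy
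$$\int\sqrt{q\,x\tilde p_v}\;\mathbf 1\{x\tilde p_v>4f_\tau\}>\sqrt{8Q}\,x.\tag{6}$$
All measures and functions increase during this process.

At a finite stage, let $X_\tau$ be the sum of the weights listed by $\tau$, and add up the inequalities (6) that admitted them. At any point $(w',w'')$, the values $x\tilde p_v$ with a nonzero indicator increase by factors above 4. Their square roots therefore sum to at most $2\sqrt{f_\tau}$. Since $\int f_\tau\le X_\tau$,
$$\sqrt{8Q}\,X_\tau\le2\int\sqrt{qf_\tau}\le2\sqrt{|\mu_i|X_\tau}.$$
Hence $X_\tau\le|\mu_i|/(2Q)$ and $|\nu_i|\le|\mu_i|/2$. Also $\sup_i|\mu_i|\le1+\sup_i|\nu_i|<\infty$. Thus $|\mu_i|\le2$ at every stage, and in the limit.

Suppose that a visited triple satisfied (6) in the limit. By monotone convergence in $q$, and because $f_\tau$ was smaller earlier, it would have been admitted at some visit. But then $f_\tau\ge x\tilde p_v$ and the limiting integral is zero, a contradiction. As $f_\tau\le3f$, this proves (5) on the dense subset. Fatou's lemma extends it to $\Theta$. □

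Now put $\pi_i(u)=\mu_i(u)^\beta$. Summability of a smaller power of the prior weights is a familiar device in minimum complexity estimation [1].

**Lemma 3** *For a task in block $i$ and $v\in\Theta$, let $\mathcal R=E(\hat v-v)^T\bar J(\hat v-v)$. Then*
$$\Delta:=\Psi_{\pi_i}(\beta s\bar J,\beta^2s\bar J)-\Psi_{\pi_i}\big(\beta(1+9\varepsilon)\bar J,\beta^2\bar J\big)\le(1+Ch)h\mathcal R+C\log(Q/h).$$

**Proof:** Assume $\mathcal R<\infty$, and use coordinates in which $\bar J=I$. The vector $z=s(w'-v)+(1-s)(w''-v)$ is standard normal, and $p_u/p_v=\exp(z^Ty-|y|^2/2)$. Define
$$F=\log\sum_u\pi_i(u)\exp\big(\beta z^Ty-\tfrac12\beta(1+9\varepsilon)|y|^2\big),\qquad\xi=9\varepsilon|\hat v-v|^2,$$
$$X=F/\beta+2\xi+\log12,\qquad Y=\log(q/p_v)-\xi .$$
The term subtracted in $\Delta$ is $EF$.

From $|u-\hat v|^2\ge\frac12|y|^2-|\hat v-v|^2$ we get $\log(f/p_v)\le F/\beta+\xi$. So $X<l$ implies $e^l\tilde p_v>12f$, and (5) gives
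$$E\big[e^{(Y-l)/2}\,\mathbf 1\{X<l\}\big]\le\sqrt{8Q}\qquad(l\in\mathbb Z).$$
Restrict the $l$th expectation to the event $\lfloor X\rfloor+1=l$. Then sum with the weights $(1+|l-EX|)^{-2}$, whose total is below 4. Jensen's inequality yields
$$EY-EX\le1+\log(128Q)+4\log\big(2+E|X-EX|\big).\tag{7}$$

Since $w''$ is independent of $\hat v$,
$$EY=\Psi_{\mu_i}(s,s)-\tfrac12(1-s)\mathcal R-9\varepsilon\mathcal R .$$
The inequality $\sum a_u^\beta\le(\sum a_u)^\beta$ gives $\Psi_{\pi_i}(\beta s,\beta^2s)\le\beta\Psi_{\mu_i}(s,s)$. Inserting both facts into (7),
$$\Delta/\beta\le(h+34\varepsilon)\mathcal R+\log Q+C+4\log\big(2+E|X-EX|\big).\tag{8}$$

The fluctuation of $X$ is controlled by $\Delta$ itself. The number $g=1-\sqrt s$ lies in $[h,2h]$, so $9\varepsilon\ge g^2+16\varepsilon g$. This is the condition of Lemma 1(b) for the two points defining $\Delta$. Together with the Gaussian Poincaré inequality, that lemma gives
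$$\Delta\ge g\,E|\nabla_zF|^2\ge h\operatorname{Var}F .$$
Therefore $E|X-EX|\le1+\Delta/h+36\varepsilon\mathcal R$. By $4\log t\le h^2t+4\log(4/h^2)$, the last term of (8) is at most $h\Delta+\varepsilon\mathcal R+C\log(1/h)$. Solving for $\Delta$ proves the lemma. □

Mixing the $\pi_i$ with summable weights would introduce a penalty that is unbounded in $i$. Instead, we transfer mass from scale to scale, in the spirit of the construction of doubling measures [14].

**Lemma 4** *There are a prior $\pi$ on $\Theta$ and functions $G_i$ on $\mathbb R^N$ such that, for every $i\in\mathbb Z$:*

- *$G_i$ has Lipschitz constant at most $2\Lambda^{i-1}$, and $|G_{i+1}-G_i|\le1$;*
- *$\pi$ arises from $e^{-G_i}\pi_i$ by moving mass over distances at most $4\Lambda^{-i}$.*

**Proof:** Put $\varphi=\log(\pi_{i+1}/\pi_i)$, so that $|\varphi|\le\beta\log2\le1$. Let $\rho$ be a finite measure on $U$, and let $\mathcal L$ be the set of bounded $\Lambda^i$-Lipschitz functions. Minimize
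$$\int(e^{\varphi-\psi}+\psi)\,d\rho\qquad\text{over }\psi\in\mathcal L.$$
Clipping $\psi$ to $[-1,1]$ does not increase this integral. By the Arzelà–Ascoli theorem, there is a minimizer with $|\psi|\le1$.

Put $\rho'=e^{\varphi-\psi}\rho$. Differentiating towards any $\chi\in\mathcal L$ gives
$$\int\chi\,d(\rho'-\rho)\le\int\psi\,d(\rho'-\rho).$$
The choices $\chi=\psi\pm1$ show that $\rho$ and $\rho'$ have equal mass.

Consider the metric $\gamma(u,u')=\min(\Lambda^i|u-u'|,3)$. By Kantorovich–Rubinstein duality [13], the smallest $\gamma$-cost of a coupling of $\rho$ and $\rho'$ is attained. It equals the supremum of $\int\chi\,d(\rho'-\rho)$ over the functions $\chi$ that are 1-Lipschitz for $\gamma$. These functions belong to $\mathcal L$, so an optimal coupling $\Gamma$ satisfies
$$\int\gamma\,d\Gamma\le\int\big(\psi(u')-\psi(u)\big)\,d\Gamma\le\int\min(\gamma,2)\,d\Gamma .$$
Thus $\Gamma$ moves mass over distances at most $2\Lambda^{-i}$.

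Start at some $i_0<0$ with $G_{i_0}=0$. Apply this step successively to $\rho=e^{-G_i}\pi_i$, setting $G_{i+1}=G_i+\psi$. This gives the stated bounds on $G_i$, and couplings $\Gamma_i$ of $e^{-G_i}\pi_i$ with $e^{-G_{i+1}}\pi_{i+1}$. Subtract the constant $G_0(0)$ from all $G_i$ and rescale the couplings accordingly.

Let $i_0\to-\infty$ along a subsequence for which all $G_i$ converge locally uniformly and all entries $\Gamma_i(u,u')$ converge. Each row of $\Gamma_i$ is supported in a fixed bounded set, where it is dominated by a fixed multiple of $\pi_{i+1}$. The same holds for the columns, with $\pi_i$. The limits are therefore again couplings.

These couplings define a Markov chain whose step $i$ has length at most $2\Lambda^{-i}$. Start it at any time $i$ from the measure $e^{-G_i}\pi_i$. It converges in $\Theta$ after a total displacement of at most $4\Lambda^{-i}$. The distribution $\pi$ of its limit does not depend on $i$. It is a prior because $\pi_0$ is finite and $G_0$ is Lipschitz. □

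**Proof of Proposition 2:**

Given $v$ and $\Sigma$, choose $\bar J$ as in (4), say in block $i$. Put $\Sigma'=(s\bar J)^{-1}\in\mathcal S$, so that $\Sigma\le\Sigma'\le\Sigma/s$. Choose the task with the best candidate at $(v,\Sigma')$. Then $\mathcal R=R(v,\Sigma')/s$.

By (3) and (4),
$$\tfrac12\Lambda^i|x|\le\|x\|_\Sigma\le\Lambda^{i+2}|x| .$$
Since $\Lambda\ge4/h$, Lemma 4 shows that the following hold in the norm $\|\cdot\|_\Sigma$:

- $G_i$ is $h$-Lipschitz;
- the density of $e^{-G_{i+3}}\pi_{i+3}$ with respect to $e^{-G_i}\pi_i$ lies in $[e^{-6},e^6]$;
- $\pi$ arises from $e^{-G_{i+3}}\pi_{i+3}$ by moving mass over distances at most $h$.

Pass to coordinates in which $\Sigma=I$. Apply Lemma 1(b), then Lemma 1(c) in both directions. The constant $G_i(v)$ cancels, and we obtain
$$\begin{aligned}h\,r_\pi(v,\Sigma)&\le\Psi_\pi\big(1-2h-2\varepsilon,(1-h)^2\big)-\Psi_\pi(1,1)\\&\le\Psi_{\pi_i}\big(1-2h-3\varepsilon,(1-h)^2\big)-\Psi_{\pi_i}(1+\varepsilon,1)+22 .\end{aligned}$$
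In these coordinates, (4) implies
$$\beta s\bar J\le(1-2h-3\varepsilon)I,\qquad(\beta^2-\beta)s\bar J\ge4\varepsilon I,$$
$$\beta(1+9\varepsilon)\bar J\ge(1+\varepsilon)I,\qquad\big(\beta(1+9\varepsilon)-\beta^2\big)\bar J\ge\varepsilon I .$$
Lemma 1(a), applied to each of the two terms, now gives $h\,r_\pi(v,\Sigma)\le\Delta+22$. By Lemma 3,
$$r_\pi(v,\Sigma)\le(1+Ch)R(v,\Sigma')+Ch^{-1}\log(Q/h).$$
Taking $h$ to be a sufficiently small absolute multiple of $\delta$ proves (1). □

## 4 The lower bound

The converse comes from a count. Each new scale gives a point only a bounded number of new digits. Each shape of the noise, however, can impose a separate demand on those digits.

**Proposition 3** *Let $\Theta$ be a subspace of dimension $k\ge1$, possibly $\mathbb R^N$, and let $0<\eta<1/3$. If $H(2\delta)\ge300k/\eta^2$, then there is a rule for which no prior on $\Theta$ satisfies*
$$r_\pi(v,\Sigma)\le2\bar R(v,\Sigma)+(1-3\eta)k\qquad\text{for all }v\in\Theta,\ \Sigma\in\mathcal S.\tag{9}$$

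The proof uses the fact that small risk forces prior mass.

**Lemma 5** *Let $\pi$ be a prior on a $k$-dimensional subspace containing $x$. If $r_\pi(x,\Sigma/t)\le\alpha$ for $1\le t\le T$, then*
$$\int e^{-\|u-x\|_\Sigma^2/2}\,\pi(du)\le e^{k/2}\,T^{\alpha/2}\int e^{-T\|u-x\|_\Sigma^2/4}\,\pi(du).\tag{10}$$

**Proof:** Take $v=x$ and use coordinates on the subspace that are orthonormal for $\|\cdot\|_\Sigma$. By (2), the derivative of $\Psi_\pi(t,t)$ is $-r_\pi(x,\Sigma/t)/(2t)$. Hence
$$\Psi_\pi(1,1)\le\Psi_\pi(T,T)+\tfrac\alpha2\log T.$$
By convexity in $\zeta$, the logarithm of the left side of (10) is at most $\Psi_\pi(1,1)$. For a standard normal $z\in\mathbb R^k$, Jensen's inequality gives
$$\Psi_\pi(T,T)=\frac k2+E\log\int e^{-|z-\sqrt Ty|^2/2}\,\pi(du)\le\frac k2+\log\int e^{-T|y|^2/4}\,\pi(du).\qquad\square$$

**Proof of Proposition 3:**

Identify $\Theta$ isometrically with $\mathbb R^k$, and put
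$$L^2=100k/\eta,\qquad T=e^{300/\eta^2},\qquad M=\lceil T^k\rceil .$$
Choose $\Sigma_1,\dots,\Sigma_M\in\mathcal S$ at mutual distances at least $2\delta$, scaled so that $\|x\|_{\Sigma_m}\ge L|x|$. For a large integer $n$ and $1\le j\le n$, put $\Sigma_{mj}=(4T)^{-j}\Sigma_m$, with norm $\|\cdot\|_{mj}$. The sets
$$\mathcal S_{mj}=\{\Sigma'\in\mathcal S:\ \Sigma_{mj}/t\le\Sigma'\le(1+\delta)\Sigma_{mj}/t\ \text{ for some }t\in[1,T]\}$$
are disjoint. For different $m$ this follows from $2\log(1+\delta)<2\delta$. For equal $m$ it follows from the factor $4T$.

*The rule.* For each $(m,j)$, take a maximal $\mathbb Z^k$-periodic set that is $L$-separated in $\|\cdot\|_{mj}$. Every point of $\Theta$ is within distance $L$ of it. Let $\mathcal C_{mj}$ be a translate of this set, to be chosen below.

For $\Sigma'\in\mathcal S_{mj}$, the rule returns a point of $\mathcal C_{mj}$ nearest to $w$ in $\|\cdot\|_{\Sigma'}$. For all other covariances it returns the nearest point of $\Theta$, which has risk $k$.

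Suppose the signal is $x\in\mathcal C_{mj}$ and $\Sigma'\in\mathcal S_{mj}$. Let $z\in\mathbb R^k$ be the standardized projection of the noise on $\Theta$. The standardized error is at most $2|z|$, and it vanishes if $|z|^2<L^2/8$. So
$$\bar R(x,\Sigma_{mj}/t)\le32\,E|z|^4/L^2\le\eta k\qquad(1\le t\le T).\tag{11}$$

*The translations.* Define
$$F_{mj}(u)=\sum_{x\in\mathcal C_{mj}}e^{-T\|u-x\|_{mj}^2/8},$$
and define $\tilde F_{mj}$ in the same way with 16 in place of 8. We claim that, for large $n$, the translations can be chosen so that
$$\frac1{Mn}\sum_{m,j}F_{mj}(u)\le4e\,T^{-k/2}\qquad\text{for all }u\in\Theta.\tag{12}$$

Choose them independently and uniformly in $[0,1)^k$. Open balls of radius $L/2$ around the points of $\mathcal C_{mj}$ are disjoint. In orthonormal coordinates for $\|\cdot\|_{mj}$, each contains a cube of side 10. Since $\int e^{-Tt^2/16}dt<10/\sqrt T$, we have $E\tilde F_{mj}(u)\le T^{-k/2}$.

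At most one point of $\mathcal C_{mj}$ is closer to $u$ than $L/2$, and at most $(l+2)^k$ are closer than $(l+1)L/2$. Therefore
$$\tilde F_{mj}(u)\le1+\sum_{l\ge1}(l+2)^ke^{-Tl^2L^2/64}\le2 .$$
Using $e^t\le1+2t$ on $[0,1]$, we get $Ee^{\tilde F_{mj}(u)/2}\le\exp(T^{-k/2})$. Markov's inequality gives
$$P\Big(\sum_{m,j}\tilde F_{mj}(u)>4MnT^{-k/2}\Big)\le\exp(-nT^{k/2}).\tag{13}$$

There is a grid with $O((4T)^{nk/2})$ points, as $n\to\infty$, such that every $u\in[0,1)^k$ has a grid point $u'$ with $T\|u-u'\|_{mj}^2\le8$ for all $m,j$. For this point, $F_{mj}(u)\le e\,\tilde F_{mj}(u')$. Since $T^{k/2}>\frac k2\log(4T)$, the union bound in (13) over the grid tends to zero. By periodicity, this proves (12).

*The contradiction.* Suppose that $\pi$ satisfies (9). We first bound its growth. If $\Sigma_*$ is a large multiple of $\Sigma_1$, then $r_\pi(v,\Sigma_*)\le3k$ for all $v\in\Theta$. In standardized coordinates, the gradient of $\Psi_\pi(1,1)$ with respect to $v$ is the bias of the posterior mean, whose length is at most $\sqrt{3k}$. For a sufficiently large multiple, it follows that
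$$\int e^{-\|u-v\|_{\Sigma_*}^2/2}\,\pi(du)=O(e^{|v|/2}).$$
Integrating against $e^{-|v|}dv$ shows that $e^{-|u|}\pi(du)$ is a finite measure. Let $\bar\pi$ be its normalization.

By (9) and (11), Lemma 5 applies at every $x\in\mathcal C_{mj}$ with $\Sigma=\Sigma_{mj}$ and $\alpha=(1-\eta)k$. Multiply (10) by $e^{-|x|}$ and sum over $x$. On the left, keep for each $u$ one point with $\|u-x\|_{mj}\le L$, so that $|u-x|\le1$. On the right, use
$$|u|-|x|\le\|u-x\|_{mj}/L\le1+T\|u-x\|_{mj}^2/8 .$$
The result is
$$\int F_{mj}\,d\bar\pi\ \ge\ e^{-2-L^2/2-k/2}\,T^{-(1-\eta)k/2}\ \ge\ e^{50k/\eta}\,T^{-k/2}.$$
Averaging over $m$ and $j$ contradicts (12). □

**Proof of Proposition 1:**

Hartigan [7] proved that, for standard normal noise in $\mathbb R^k$, the uniform prior on a closed convex set with nonempty interior has risk at most $k$ at every point of that set. Applying this in the affine hull of $\Theta$, after standardizing the noise, gives $P_\delta\le N$.

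If $\mathcal S$ is connected, the distance from a fixed element takes all intermediate values. Hence $D\le\varepsilon e^{H(\varepsilon)}$, and the term $\log(2+D)$ in (1) is absorbed by the others. This proves the upper bound.

For the lower bound, use Proposition 3 with $\eta=1/6$ and $k=\min\{N,\lfloor H(2\delta)/10800\rfloor\}$, which gives $P_\delta\ge k/2$. If $k=0$, the same inequality follows by taking $\Theta=\{0\}$ and $\hat v=0$. If $D=\infty$, take $k=N$ and let $\eta\to0$. □

## 5 Minimum risk thresholds in one Bayesian model

Split the $N$ coefficients into $d$ nonempty subbands. Let $\mathcal S_{d,\kappa}$ consist of the diagonal covariances that are constant on each subband and whose variances differ by a factor of at most $\kappa$. This cone is connected. Describing a shape by the logarithms of its variance ratios to the first subband gives
$$(d-1)\log\big(1+\lfloor\varepsilon^{-1}\log\kappa\rfloor\big)\le H(\varepsilon)\le(d-1)\log\big(1+4\varepsilon^{-1}\log\kappa\big).$$
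Proposition 1 yields the following prices. The constants in $\asymp$ depend only on $\delta$.

| Noise | Price |
|---|---|
| $d=1$ | $P_\delta\le C\delta^{-1}\log(2/\delta)$ |
| $d\ge2$ and $e^2\le\kappa<\infty$ | $1+P_\delta\asymp\min\{N,\ d\log\log\kappa\}$ |
| $d\ge2$ and $\kappa=\infty$ | $P_\delta=N$ |

Let $R^*(v,\Sigma)$ be the infimum of the soft thresholding risk over all choices of one threshold per subband. These thresholds may depend on both $v$ and $\Sigma$.

**Proposition 4** *For $\kappa<\infty$, there is a prior on $\mathbb R^N$ such that, for all $v$ and all $\Sigma\in\mathcal S_{d,\kappa}$,*
$$r_\pi(v,\Sigma)\le(1+\delta)R^*(v,\Sigma)+\frac{Cd}\delta\log\frac{2\log(3N\kappa)}\delta .$$

**Proof:** Let $g(t,x)$ be the risk of soft thresholding at $t$, for one coefficient $x\ge0$ in standard normal noise $z$. Direct calculation gives
$$\partial_xg(t,x)=2x\,P(|x+z|\le t),\qquad g(t,\infty)=1+t^2,\qquad g(t,0)\le e^{-t^2/2}.$$
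The event $z\le-1$ shows that $g(t,x)\ge\min(x^2,1)/7$.

As candidates, use in each subband a threshold equal to $t$ times its standard deviation. Here $t\ge0$ runs through the solutions of $t+t^2\in\{0,\delta,2\delta,\dots\}$, up to the first value $t_*\ge\sqrt{2\log N}$. This gives $K\le(C\delta^{-1}\log(3N))^d$. Since $g$ increases in $x$, this rule has $\bar R=R$.

Round a threshold $t\le t_*$ up to the next candidate $t'$. The difference $g(t',x)-g(t,x)$ is nonpositive at $x=0$, has derivative in $[0,2\delta x]$, and tends to $t'^2-t^2\le\delta$. It is therefore at most $\delta\min(x^2,1)\le7\delta g(t,x)$. For $t>t_*$, the derivative formula gives $g(t_*,x)\le g(t,x)+1/N$.

Thus $R\le(1+7\delta)R^*+1$. Apply Proposition 2, with $\delta/15$ in place of $\delta$ throughout. □

For white noise, one prior thus matches the risk of the minimum risk threshold through both the linear and the quadratic regime of [9]. For fixed $\delta$, the additive term is of order $\sigma^2\log\log N$ in the total squared error.

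Such a prior must have infinite mass, which complements the heavy tail requirement in [9]. Indeed, suppose that a finite prior had $r_\pi(v,\sigma^2I)\le\alpha$ for all $v$ and $\sigma$. Apply (10) with $T=4$ and $|x|=a\sigma$, and let $\sigma\to\infty$. This gives $e^{-a^2/2}\le e^{N/2}2^\alpha e^{-a^2}$, which fails for large $a$.

## 6 An illustration

The rule in Proposition 3 depends on the covariance in an irregular way. On a nonconvex parameter set, the entropy term in (1) can be needed even to match the raw data $\hat v=w$.

For an integer $M\ge2$, let $\Theta\subset\mathbb R^2$ consist of the origin and the points
$$y_l=(4^{-l},\,4^{l-2M}),\qquad0\le l\le M .$$
Let $\mathcal S=\mathcal S_{2,\kappa}$ with $\kappa=256^M$. The raw data have risk 2.

**Proposition 5** *With the infimum taken over priors on this set $\Theta$,*
$$c\log M-1\le\inf_\pi\ \sup_{v\in\Theta,\,\Sigma\in\mathcal S}r_\pi(v,\Sigma)\le C\log M .$$

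**Proof:** The upper bound is Proposition 2 with $\delta=1$. For the lower bound, normalize $\pi$ and suppose that $r_\pi\le\alpha$ throughout, where $\alpha\ge1$.

Take $x\in\Theta$ and a covariance in $\mathcal S$, scaled so that the nearest other point of $\Theta$ is at distance $\sqrt\alpha$ from $x$. If the ball of radius $2\sqrt\alpha$ around $x$ has mass at least $e^{-b\alpha}$, then (10) gives
$$e^{-(b+2)\alpha}\le e\,T^{\alpha/2}\big(\pi\{x\}+e^{-T\alpha/4}\big).$$
Choosing $T$ large in terms of $b$ yields $\pi\{x\}\ge e^{-b'\alpha}$, where $b'$ depends only on $b$.

We apply this step three times. In the Euclidean norm, the distances from $y_0$ to the other points lie between $3/4$ and $3/2$. So the step applies to $y_0$ with $b=0$.

When the two standard deviations are proportional to the coordinates of $y_l$, the points $0$ and $y_l$ are each other's nearest neighbors. The mass bound therefore passes from $y_0$ to $0$, and then from $0$ to every $y_l$. Hence $\pi\{y_l\}\ge e^{-C\alpha}$ for all $l$, which forces $M\le e^{C\alpha}$. □

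## 7 Conclusion

Up to a factor $1+\delta$ in risk and noise, one prior can match any response to the overall level of Gaussian noise, at a cost independent of the dimension (Proposition 2). Further variation of the covariance is paid for by its metric entropy. On convex parameter sets the price is at most $N$, and two unrestricted noise levels already reach this value (Proposition 1).

Some questions remain. The upper and lower bounds do not match in their dependence on $\delta$. When $H$ is much smaller than $N$, the lower bound confines the prior to a subspace, and priors on all of $\mathbb R^N$ might do better in that range. Finally, the prior of Proposition 2 comes from a limiting construction, and no efficient way of computing its posterior is given here.
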